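\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Elliptical Rate Limits and the Symmetry of Integral Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive flight controller with several inputs can enforce rate limits by scaling the demanded rate vector back to an ellipsoid. This paper determines when that limiter is compatible with integral action. The loop is linear apart from the limiter, has one integrator per input and otherwise stable dynamics, and has no anti-windup feedback. Let $M$ be its nonsingular integral gain, with each input measured in units of its rate limit. Without a magnitude limit, there is a diverging solution whenever $M$ is not symmetric positive definite. Under a positive real condition, which holds for low-gain integral control, symmetric positive definiteness is also sufficient for global asymptotic stability. For two inputs and under that condition, adding a small asymmetry $\beta$ to such a gain makes an open set of solutions diverge, and the smallest unrecoverable upset has size of order $1/|\beta|$. Periodic solutions, which survive sufficiently wide magnitude limits, are constructed in this case and for every linearly stable pure integrator loop with nonsymmetric gain. If $M$ is not diagonal, almost every loss of control effectiveness therefore causes divergence in the rate limited loop, even when the adaptive parameters are exact.
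\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{ate} limits add phase lag to a control loop when its signals are large, and are a recognized cause of pilot induced oscillations \cite{Duda}. With several inputs, the designer must also decide how to alter a demand that the actuators cannot follow. One may clip each component, or shorten the whole vector and keep its direction. The second choice is often preferred for coupled plants \cite{Campo}. The adaptive flight controller of Gaudio, Annaswamy, Bolender and Lavretsky \cite{Gaudio} makes this choice. It combines the elliptical saturation of \cite{Schwager} with integral tracking, an unknown diagonal control effectiveness, and an auxiliary error in the manner of \cite{Karason}. Its stability theorem is local, as it must be when unstable plants are allowed.

For stable plants one might expect more. Without input limits, low-gain integral control is stabilizing when the eigenvalues of the integral gain have positive real parts \cite{Davison}. Reference \cite{Logemann} treats magnitude saturation of a single input, and \cite{Guiver} treats several inputs by adding static anti-windup. Reference \cite{Menner} augments multivariable proportional-integral control to enforce componentwise bounds. Anti-windup designs for rate limits appear in \cite{Galeani,Sarhadi}, and \cite{Megretski} derives integral quadratic constraints for a scalar rate limiter. These works do not give a necessary condition for a rate limiter that is shared by all inputs.

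A rate limiter followed by an integrator acts as a saturated double integrator. Saturated linear feedback globally stabilizes the scalar double integrator but no longer chain \cite{Fuller,Sussmann}, and the use of self-similar oscillations to show such a failure goes back to Fuller. The closest result to ours is due to Chitour \cite[Proposition 10 and Remark 13]{Chitour}, who proves global stability of a radially saturated vector double integrator with identity gain. It is classical that circulatory forces destabilize linear oscillators with equal frequencies \cite{Merkin}, whereas a symmetric matrix times a gradient is a Hamiltonian force \cite{Berry}. Reference \cite{Zhao} shows that global PID regulation of a class of unsaturated nonlinear plants can fail when symmetry conditions are removed from the class. These results do not decide the stability of a given rate limited loop whose gain is nonsymmetric with distinct positive eigenvalues.

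The question studied here is which integral gains are globally stabilizing through the elliptical rate limiter of \cite{Gaudio}. We consider otherwise stable linear loops with a nonsingular integral gain, no anti-windup feedback and, at first, no magnitude limit. \emph{Every} gain that is not symmetric positive definite in the coordinates of the ellipsoid is shown to produce divergence. A standard Popov argument gives the converse under a positive real condition, so the criterion is then exact. It is not a condition on eigenvalues. Exact adaptation to a loss of effectiveness restores the loop only up to a diagonal similarity, which preserves linear stability and in general destroys symmetry. The main step is the construction, by degree theory, of a self-similar spiral solution of $\ddot e=-Me/|e|$ for every real $2\times2$ matrix $M$ without eigenvalues in $(-\infty,0]$.

Section \ref{s:pre} collects notation and cited results, and Section \ref{s:prob} defines the loop. The spirals are constructed in Section \ref{s:rot}. Section \ref{s:stab} proves the criterion, measures the effect of a small asymmetry, and constructs oscillations within magnitude limits. Section \ref{s:app} applies the results to adaptive control, and Section \ref{s:con} concludes.

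\section{Preliminaries}\label{s:pre}
The Euclidean norm is $|v|$, and $\hat v=v/|v|$. SPD means symmetric positive definite. In the plane, $J$ is the rotation by $\pi/2$, $v\times w=(Jv)^Tw$, and $n(\theta)=(\cos\theta,\sin\theta)^T$. Thus $Mv\times Mw=(\det M)\,v\times w$. A function is $T$-antiperiodic if $y(t+T)=-y(t)$. The letters $c$ and $K$ denote positive constants that may change from line to line.

\begin{definition}{\cite{Schwager,Gaudio}}
For a vector $d$ of positive limits, the elliptical saturation is
$$E_s(v,d)=\frac{v}{\max\{1,|\diag(d)^{-1}v|\}}.$$
\end{definition}

\begin{prop}{\cite{CMZ}}\label{p:deg}
Let $f(\theta,z,\mu)$ be continuous on $\mathbb R\times\mathbb R^k\times[0,1]$ and $\pi$-periodic in $\theta$, with $f(\theta,z,0)=f_0(z)$. Suppose that the $\pi$-periodic solutions of $z'=f(\theta,z,\mu)$ have a common bound for $0\le\mu\le1$, and that $f_0$ has nonzero Brouwer degree on large balls. Then there is a $\pi$-periodic solution for $\mu=1$.
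\end{prop}

\begin{prop}{\cite[Ch.~8, Theorem 3.1]{CL}}\label{p:hill}
Let $\lambda$ be positive, continuous and $T$-periodic. The periodic eigenvalues $\nu_i$ and antiperiodic eigenvalues $\mu_i$ of $-\ddot y=\mu\lambda y$ satisfy
$$0=\nu_0<\mu_1\le\mu_2<\nu_1\le\nu_2<\mu_3\le\cdots.$$
An antiperiodic eigenfunction has exactly one zero in $[0,T)$ if and only if it belongs to $\mu_1$ or $\mu_2$.
\end{prop}

\section{Problem Formulation}\label{s:prob}
\subsection{The Limiter}
In \cite{Gaudio}, the computed input $u\in\mathbb R^m$ generates the plant input $u_p$ through
\begin{equation}\label{e:lim}
\dot u_p=E_s\Big(\tfrac1\tau\big(E_s(u,u_{max})-u_p\big),\,u_{r,max}\Big),
\end{equation}
where $\tau>0$ is arbitrary and fixed. Put $R=\diag(u_{r,max})$, $q=R^{-1}u_p$ and $e=R^{-1}(u-u_p)$. When the magnitude limit is absent or inactive, \eqref{e:lim} becomes
\begin{equation}
\dot q=\sigma(e):=\frac{e}{\max\{\tau,|e|\}}.
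\end{equation}
Here $\sigma=\nabla H$, where $H(e)=|e|^2/(2\tau)$ for $|e|\le\tau$ and $H(e)=|e|-\tau/2$ otherwise.

\subsection{The Closed Loop}
Let the plant and controller in series give $R^{-1}u=-G(s)q$, where
\begin{equation}\label{e:G}
G(s)=\frac Ms+G_0(s),\quad G_0(s)=C(sI-A)^{-1}B+D.
\end{equation}
We call $M$ the integral gain. The rate limited loop is
\begin{equation}\label{e:loop}
\begin{gathered}
\dot v=-Mq,\qquad \dot\xi=A\xi+Bq,\qquad \dot q=\sigma(e),\\
e=v-C\xi-(I+D)q.
\end{gathered}
\end{equation}

\begin{assumption}\label{a:1}
$A$ is Hurwitz and $M$ is nonsingular.
\end{assumption}
\begin{assumption}\label{a:2}
$Z=I+G_0$ satisfies $Z(j\omega)+Z(j\omega)^*>0$ for all $\omega\in\mathbb R\cup\{\infty\}$.
\end{assumption}

Assumption \ref{a:1} describes one integrator per input, located in the plant or in the controller. Assumption \ref{a:2} holds if $\|G_0\|_\infty<1$, and hence for integral control of any stable plant at sufficiently low gain. It is imposed only where stated.

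With $\eta=A\xi+Bq$, the variables $(e,q,\eta)$ are linear coordinates for \eqref{e:loop}, and
\begin{equation}\label{e:eta}
\dot e=-Mq-C\eta-(I+D)\dot q,\qquad \dot\eta=A\eta+B\dot q.
\end{equation}
The size of a state is measured by $N=(|e|+|q|^2+|\eta|^2)^{1/2}$. The weights reflect the fact that $e$ scales as the square of $q$ in deep saturation.

\section{Rotating Solutions}\label{s:rot}
In this section $m=2$ and $M$ is \emph{admissible}, meaning that it has no eigenvalue in $(-\infty,0]$. In particular $\det M>0$. Write
$$M=S-\beta J,\qquad S=S^T,\qquad \beta=(M_{12}-M_{21})/2.$$
For $\delta\ge0$ consider
\begin{equation}\label{e:P}
\dot q=\lambda e,\quad \dot e=-Mq-\delta\lambda e,\quad
\lambda=\frac1{\max\{\tau\delta^2,|e|\}}.
\end{equation}
The case $\delta=1$ is \eqref{e:loop} with $G_0=0$. The scaling $(\delta^2e(t/\delta),\delta q(t/\delta))$ takes its solutions to solutions with parameter $\delta>0$. The case $\delta=0$, considered for $e\ne0$, is thus the limit of large amplitude. It is invariant under these scalings and under the time reversal $(e(-t),-q(-t))$.

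\subsection{Half-Turns}
\begin{definition}
A \emph{half-turn} of ratio $\rho>0$ is a solution of \eqref{e:P} on $[0,T]$ along which $e\times\dot e>0$, the argument of $e$ increases by exactly $\pi$, and
$$e(T)=-\rho^2e(0),\qquad q(T)=-\rho q(0).$$
For $\delta>0$ we require $\rho=1$.
\end{definition}

A half-turn extends in both directions to a solution with $e(t^+)=-\rho^2e(t)$ and $q(t^+)=-\rho q(t)$, where $t^+=T+\rho t$. The inverse of $t\mapsto t^+$ is written $t\mapsto t^-$. Let $g(t)=\exp(\delta\int_0^t\lambda)$. Integration of $\dot q=\lambda e$ and of $\frac d{dt}(ge)=-gMq$ gives
\begin{align}
(1+\rho)\,q(t)&=-\int_t^{t^+}\lambda e,\label{e:I1}\\
\big(g(t)+\rho^2g(t^+)\big)\,e(t)&=M\int_t^{t^+}gq.\label{e:I2}
\end{align}

\begin{lemma}\label{l:area}
Along a half-turn, $q\times\dot q>0$ and $q(t)\times q(t')>0$ for $t<t'<t^+$. If $\rho=1$, then
\begin{equation}\label{e:area}
\delta\int_0^T|\dot q|^2=\beta\int_0^Tq\times\dot q.
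\end{equation}
\end{lemma}
\begin{proof}
Since $e(t)\times e(t')>0$ for $t<t'<t^+$, \eqref{e:I1} gives $q\times e>0$. The argument of $q$ is therefore strictly increasing. The angle from $q$ to $e$ stays in $(0,\pi)$ and is the same at $t$ and $t^+$, so $q$ also turns by exactly $\pi$. For \eqref{e:area}, integrate
$$\tfrac d{dt}\big(H_\delta(e)+\tfrac12q^TSq\big)=\beta\,q\times\dot q-\delta|\dot q|^2,$$
where $H_\delta$ is an even function with gradient $\lambda e$.
\end{proof}

\begin{lemma}\label{l:closed}
Let half-turns and their data $M_k,\delta_k,T_k,\rho_k$ converge uniformly to a solution of \eqref{e:P}, with $M$ admissible and $T,\rho\in(0,\infty)$. If the limit $e$ is not contained in a line through the origin, then the limit is a half-turn.
\end{lemma}
\begin{proof}
Identities \eqref{e:I1} and \eqref{e:I2} pass to the limit. The arc $e([t,t^+])$ lies on one side of a line through the origin and is not contained in that line. Hence $q(t)\ne0$ by \eqref{e:I1}. Also $q(t)\times q(t')\ge0$ on $[t,t^+]$. This function is not identically zero, because $\dot q=\lambda e$ is not confined to a line. By \eqref{e:I2}, $e\times\dot e$ at time $t$ is a positive multiple of
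$$\det M\int_t^{t^+}g(t')\,q(t)\times q(t')\,dt'>0.$$
In particular $e\ne0$, so the increase of its argument also passes to the limit.
\end{proof}

The next lemma shows that half-turns cannot flatten into motions along an eigenvector. It is proved in Appendix \ref{app:A}.

\begin{lemma}\label{l:compact}
Let $M_k\to M$, with $M$ admissible, and let $0\le\delta_k\to0$. Any corresponding sequence of half-turns with $|e_k(0)|+|q_k(0)|^2=1$ has a subsequence that converges uniformly, together with its durations and ratios, to a half-turn for $M$ and $\delta=0$.
\end{lemma}

\subsection{Existence of Spirals}
Write $e=r\,n(\theta)$ and $-Mq=p_1n+p_2Jn$, so that $e\times\dot e=rp_2$. Put $a(\theta)=n^TMn$, $b(\theta)=-n\times Mn$ and $\chi=\lambda r$. For $r,p_2>0$ we have $\dot\theta=p_2/r$. With $\theta$ as independent variable, \eqref{e:P} reads
\begin{equation}\label{e:polar}
\begin{gathered}
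r'=r(p_1-\delta\chi)/p_2,\\
p_1'=p_2-a\chi r/p_2,\qquad p_2'=-p_1+b\chi r/p_2.
\end{gathered}
\end{equation}
For $\delta=0$ we have $\chi=1$, and $x=p_1/p_2$, $y=r/p_2^2$ satisfy
\begin{equation}\label{e:shape}
x'=1+x^2-(a+bx)y,\qquad (\log y)'=3x-2by.
\end{equation}
The $\pi$-periodic solutions of \eqref{e:shape} correspond to half-turns up to scaling and time shift, with $\rho=p_2(\pi)/p_2(0)$.

\begin{lemma}\label{l:exist}
For $\delta=0$, every admissible $M$ has a half-turn. If $M\ne M^T$, every such half-turn has $\rho\ne1$.
\end{lemma}
\begin{proof}
The matrices $(1-\mu)I+\mu M$, $0\le\mu\le1$, are admissible. By Lemma \ref{l:compact}, $r$ and $p_2$ are bounded above and away from zero on their normalized half-turns, and $p_1$ is bounded. Thus the $\pi$-periodic solutions $(x,\log y)$ have a common bound. At $\mu=0$ the vector field is $(1+x^2-y,3x)$. Its only zero is $x=\log y=0$, where its Jacobian determinant is $3$. Proposition \ref{p:deg} gives existence. If $\rho=1$, then \eqref{e:area} forces $\beta=0$.
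\end{proof}

If $\rho\ne1$, time reversal allows us to take $\rho>1$, with either sense of rotation. Start the half-turn at time $T/(\rho-1)$. Its extension is then defined for all $t>0$ and satisfies
\begin{equation}\label{e:spiral}
e(\rho t)=-\rho^2e(t),\qquad q(\rho t)=-\rho q(t).
\end{equation}
We call this a \emph{growing spiral}. In the time $\ell=\log t$, the pair $z=(W,Q)=(e/t^2,q/t)$ is a periodic solution of
\begin{equation}\label{e:f}
\frac{dz}{d\ell}=f(z):=\big(-2W-MQ,\;-Q+\hat W\big),
\end{equation}
and neither $W$ nor $Q$ vanishes on it.

\subsection{Nearly Symmetric Gains}
The following lemma is proved in Appendix \ref{app:B}.

\begin{lemma}\label{l:nondeg}
Let $M_*$ be SPD and $\delta=0$.
\begin{enumerate}[label=(\roman*)]
\item Every half-turn for $M_*$ has $\rho=1$. Its variational equation
\begin{equation}\label{e:var}
M_*^{-1}\ddot Y+\lambda(I-\hat e\hat e^T)Y=0
\end{equation}
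has no nonzero $T$-periodic solution, and its $T$-antiperiodic solutions are the multiples of $\dot e$.
\item Every nonsymmetric $M$ sufficiently near $M_*$ has a growing spiral whose periodic orbit in \eqref{e:f} is exponentially stable.
\end{enumerate}
\end{lemma}

\section{Stability Analysis}\label{s:stab}
\subsection{The Criterion}
\begin{theorem}\label{t:1}
Consider \eqref{e:loop} under Assumption \ref{a:1}, with any $m\ge1$ and $\tau>0$.
\begin{enumerate}[label=(\roman*)]
\item If $M$ is not SPD, there is a solution that is rate saturated and satisfies $|q(t)|\ge ct$ for all large $t$.
\item If $M$ is SPD and Assumption \ref{a:2} holds, the origin is globally asymptotically stable.
\end{enumerate}
Under both assumptions, therefore, global asymptotic stability and boundedness of all solutions are each equivalent to $M$ being SPD.
\end{theorem}

\begin{proof}
Part (i) takes two steps, and part (ii) a third.

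\textit{Step 1: A self-similar solution.} Suppose $Mw=-\gamma w$ with $\gamma>0$ and $|w|=1$. Then $z_*=(\gamma w/2,w)$ is an equilibrium of \eqref{e:f}, now read in $\mathbb R^{2m}$.

Otherwise all real eigenvalues are positive, so $M\ne M^T$. Then $M$ has a nonreal eigenvalue, a nontrivial Jordan block, or two nonorthogonal eigenvectors with distinct real eigenvalues. In each case there is an invariant plane on which $M$, written in an orthonormal basis, is admissible and nonsymmetric. Lemma \ref{l:exist} gives a growing spiral in this plane. In all cases \eqref{e:f} has a periodic or constant solution $z_*$ with nowhere vanishing components $W$ and $Q$.

\textit{Step 2: A nearby solution of the full loop.} We have $e=v-Z(0)q-CA^{-1}\eta$. While $|e|\ge\tau$, the variable $z=(W,Q)=(v/t^2,q/t)$ satisfies
\begin{equation}\label{e:pert}
\begin{gathered}
dz/d\ell=f(z)+\varrho,\qquad \varrho=(0,\hat U-\hat W),\\
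U=W-t^{-1}Z(0)Q-t^{-2}CA^{-1}\eta.
\end{gathered}
\end{equation}
Let $F(\ell)$ be the Jacobian of $f$ along $z_*$. Choose $\nu\in(0,1)$ such that $-\nu$ is not the real part of a Floquet exponent of $F$. For continuous $h$ put $\|h\|=\sup_{t\ge t_0}t^\nu|h|$, where $t_0\ge1$. The system with matrix $F+\nu I$ has an exponential dichotomy. Its Green operator gives a linear map $h\mapsto w$ such that
$$dw/d\ell=Fw+h,\qquad \|w\|+\|dw/d\ell\|\le K\|h\|,$$
with $K$ independent of $t_0$.

For $\|h\|\le1$, set $z=z_*+w$ and $q=tQ$, and solve $\dot\eta=A\eta+B\dot q$ with $\eta(t_0)=0$. Since $\dot q=Q+dQ/d\ell$ and $A$ is Hurwitz, $h\mapsto\eta$ is bounded and Lipschitz into the space of bounded functions, uniformly in $t_0$. Define
$$\mathcal Th=f(z)-f(z_*)-Fw+\varrho.$$
For large $t_0$, both $W$ and $U$ stay away from zero. The first three terms are of order $|w|^2$, and $\varrho=O(1/t)$. The same estimates for differences show that $\|\mathcal Th\|$ and the Lipschitz constant of $\mathcal T$ are both at most $K(t_0^{-\nu}+t_0^{\nu-1})$. Thus $\mathcal T$ is a contraction of the unit ball for large $t_0$. Its fixed point solves \eqref{e:pert}, with $|e|=t^2|U|>\tau$ and $|q|=t|Q|\ge ct$. This proves (i).

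\textit{Step 3: Sufficiency.} Put $\psi^2=|\sigma|^2+|\eta|^2$. The strict Kalman--Yakubovich--Popov lemma \cite{Rantzer} gives $P>0$ and $\epsilon>0$ such that, for all vectors $\eta,\sigma$,
$$\eta^TP(A\eta+B\sigma)-\sigma^T\big(C\eta+(I+D)\sigma\big)\le-\epsilon\psi^2.$$
Let $S$ be the symmetric part of $M$, and take the Popov function $V=H(e)+\frac12q^TSq+\frac12\eta^TP\eta$. It is positive definite and radially unbounded. By \eqref{e:eta},
\begin{equation}\label{e:Vdot}
\dot V\le-\epsilon\psi^2-\sigma^T(M-S)q.
\end{equation}
If $M=S$, the origin is stable, all solutions are bounded, and $\psi\in L^2$. Barbalat's lemma gives $e,\eta\to0$, and then $\dot e\to0$. Hence $q\to0$ by \eqref{e:eta}.
\end{proof}

\begin{remark}
Let $G_0=0$ and let $M$ have positive real eigenvalues. Replacing $\sigma(e)$ by $ke$ gives the characteristic factors $s^2+ks+k\mu$, where $\mu$ runs over these eigenvalues. They are stable for every $k>0$. No model of the limiter as a constant reduced gain can therefore detect the divergence in Theorem \ref{t:1}.
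\end{remark}

\subsection{The Effect of a Small Asymmetry}
\begin{theorem}\label{t:2}
Let $m=2$. Fix $\tau>0$ and nominal data $(M,A,B,C,D)$ satisfying Assumptions \ref{a:1} and \ref{a:2}, with $M$ SPD. There are $c,K>0$ such that the following hold for \eqref{e:loop}, for all sufficiently nearby data with $\beta\ne0$.
\begin{enumerate}[label=(\roman*)]
\item Every solution with $N(0)\le c/|\beta|$ converges to zero.
\item There is a nonconstant periodic solution with $N\le K/|\beta|$.
\item There is a nonempty open set of initial states for which $|q(t)|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) After decreasing $\epsilon$, \eqref{e:Vdot} holds with the same $P$ for all nearby data. Thus
$$\dot V\le-\tfrac\epsilon2\psi^2+\beta^2|q|^2/(2\epsilon).$$
Where $|e|<\tau$, \eqref{e:eta} gives $\frac d{dt}(q^T\sigma)\le-c_1|q|^2+K\psi^2$ for a fixed $c_1>0$. Where $|e|\ge\tau$, we have $\psi\ge1$ and, since $\sigma$ is Lipschitz, $\frac d{dt}(q^T\sigma)\le K(|q|^2+\psi^2)$ almost everywhere. Set
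$$V_1=V+\frac{\beta^2}{2\epsilon c_1}\,q^T\sigma(e).$$
As $|\sigma|^2\le2H/\tau$, we have $V/2\le V_1\le2V$ for small $\beta$. In both regions, $\dot V_1\le-\epsilon\psi^2/4$ almost everywhere when $|\beta|$ and $|\beta q|$ are below a fixed small constant. A sublevel set $V_1\le c/\beta^2$ is therefore invariant. Convergence in it follows as in Step 3, and $V\le KN^2$.

(ii) Reflecting one coordinate if necessary, it suffices to treat $\beta>0$. Let $(e_*,q_*)$ be a half-turn of duration $T$ for the nominal gain $M_*$ and $\delta=0$. Work in the space of continuous $T$-antiperiodic functions. Let $\mathcal I$ be the compact operator that takes the antiperiodic primitive, and let $Z_\delta$ be the steady-state operator of $Z(\delta s)$. The operators $Z_\delta$ are uniformly bounded. Hence $\delta Z_\delta$, extended by zero at $\delta=0$, is norm continuous in $\delta\ge0$ and in the data. Consider
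\begin{equation}\label{e:ift}
e+(S-\beta J)\mathcal I^2\hat e+\delta\,\mathcal IZ_\delta\hat e=0,
\end{equation}
with unknowns $(e,\beta)$ and parameters $(\delta,S,A,B,C,D)$.

At $\delta=0$ and $S=M_*$, a solution is $(e_*,0)$. The derivative in $e$ there is the identity plus a compact operator. By Lemma \ref{l:nondeg}(i), its kernel is spanned by $\dot e_*$. The derivative in $\beta$ is outside its range. Otherwise \eqref{e:var} with right side $M_*^{-1}J\hat e_*$ would have an antiperiodic solution. Multiplication by $\dot e_*=-M_*q_*$ and integration would then give $\int_0^Tq_*\times\dot q_*=0$, contrary to Lemma \ref{l:area}.

The implicit function theorem, applied on a complement of the kernel, yields solutions $(e,\beta)$ that are continuous in the parameters. With $q=\mathcal I\hat e$, they satisfy $\dot e=-Mq-\delta Z_\delta\dot q$. Multiplying by $\dot q=\hat e$ and integrating gives
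$$\beta\int_0^Tq\times\dot q=\delta\int_0^T\dot q^TZ_\delta\dot q.$$
Both integrals lie between positive constants, the second by Parseval's identity and Assumption \ref{a:2}. Hence $c\delta\le\beta\le K\delta$, and every small $\beta>0$ is attained. For small $\delta$ we have $|e|>\tau\delta^2$. Then $(\delta^{-2}e(\delta t),\delta^{-1}q(\delta t))$, with the periodic response $\eta=O(1)$, is the required solution.

(iii) Take the stable orbit in Lemma \ref{l:nondeg}(ii). A small sublevel set of a Lyapunov function for it stays away from $W=0$ and $Q=0$. This set remains forward invariant under all sufficiently small perturbations of \eqref{e:f}. Since $|\dot q|\le1$, the condition $|\eta(t_0)|<1$ gives $|\eta|\le K$ thereafter. For large $t_0$, we therefore have $|e|>\tau$ and $|\varrho|\le K/t_0$ on this set. All solutions with $z(t_0)$ in its interior and $|\eta(t_0)|<1$ remain in it, and satisfy $|q|\ge ct$.
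\end{proof}

\subsection{Oscillations Within Magnitude Limits}
For pure integrator loops, the periodic solution exists in every dimension and without a smallness condition on the asymmetry.

\begin{theorem}\label{t:3}
Let $G_0=0$ and $M\ne M^T$, and suppose that the linear loop with $\sigma(e)=e/\tau$ is asymptotically stable. Then \eqref{e:loop} has a nonconstant periodic solution.
\end{theorem}

\begin{proof}
Linear stability means that every eigenvalue $\mu$ of $M$ lies in the convex region $\operatorname{Re}\mu>\tau(\operatorname{Im}\mu)^2$. Restrict to the invariant plane from Step 1 of Theorem \ref{t:1}, oriented so that $\beta>0$. We seek a $\pi$-periodic solution of \eqref{e:polar} with $\delta=1$, in the variables $(\log r,p_1,\log p_2)$.

\textit{Step 1: The homotopy.} Let $\alpha=\frac12\operatorname{tr}M$. First shrink $M-\alpha I$ by a positive factor until it is small, and then shrink its symmetric part to zero. Linear stability and $\beta>0$ persist along this path. At its end $M=\alpha I-\beta J$ with $\alpha>\tau\beta^2$, and \eqref{e:polar} is autonomous with $a=\alpha$, $b=\beta$. An equilibrium must satisfy $p_1=\chi$, $p_2=\beta r$ and $\max\{\tau,r\}=\alpha/\beta^2$, so there is exactly one. Near it, the components of the field are positive multiples of
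$$p_1-1,\qquad p_2^2-\alpha r,\qquad \beta r-p_1p_2.$$
Their Jacobian determinant in $(r,p_1,p_2)$ at the equilibrium is $\alpha\ne0$. The degree is thus nonzero.

\textit{Step 2: A priori bounds.} Take any sequence of half-turns along the path, with $M_k\to M$. Shift time so that $d_k^2=\max(|e_k|+|q_k|^2)$ is attained at $0$. If $d_k\to\infty$ along a subsequence, rescale with $\delta_k=1/d_k$. Lemma \ref{l:compact} then gives a half-turn with $\delta=0$ and $\rho=1$, contrary to Lemma \ref{l:exist}. So $d_k$ is bounded, and a subsequence converges locally uniformly to a bounded solution.

A quadratic Lyapunov function for the limiting linear loop also serves for nearby gains. The periodic orbits and their limit therefore avoid a fixed neighborhood of the origin. Antiperiodicity and bounded speed then bound $T_k$ away from zero. By \eqref{e:area}, $\int_0^{T_k}|\dot q_k|^2\le\pi\beta_kd_k^2$. If $T_k\to\infty$, the limit has $\dot q\in L^2(0,\infty)$, so $e\to0$. It is then eventually unsaturated and converges to the origin, which is impossible.

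We may thus assume $T_k\to T\in(0,\infty)$. The limit is nonzero and antiperiodic, so $\dot q\not\equiv0$, and \eqref{e:area} gives $\int_0^Tq\times\dot q>0$. By \eqref{e:I1}, $e$ is not confined to a line. Lemma \ref{l:closed} shows that the limit is a half-turn. This proves a common bound on $(\log r,p_1,\log p_2)$, and Proposition \ref{p:deg} applies.
\end{proof}

\begin{remark}\label{r:mag}
On a periodic solution from Theorem \ref{t:2} or \ref{t:3}, let $L_*=\max|e+q|$. Since $u=R(e+q)$, the same solution occurs with the complete limiter \eqref{e:lim} whenever
$$u_{max,i}\ge L_*\,u_{r,max,i}\quad\text{for all }i.$$
In Theorem \ref{t:2}, $L_*\le K/\beta^2$. For $G_0=0$ and $M=\alpha I-\beta J$ with $\alpha>\tau\beta^2>0$, one solution is
$$e=\frac{\alpha}{\beta^2}\,n(\beta t),\quad q=-\frac1\beta Jn(\beta t),\quad L_*=\frac{\sqrt{\alpha^2+\beta^2}}{\beta^2}.$$
\end{remark}

\section{Application to Adaptive Flight Control}\label{s:app}
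Suppose that the plant receives $\Lambda u_p$, with $\Lambda$ positive diagonal, and that the controller compensates exactly by multiplying its output by $\Lambda^{-1}$. The nominal loop $G$ becomes $G_\Lambda=\Lambda^{-1}G\Lambda$. Its linear closed-loop poles do not depend on $\Lambda$.

\begin{corollary}\label{c:1}
Let $G$ satisfy Assumption \ref{a:1}, and let there be no magnitude limit.
\begin{enumerate}[label=(\roman*)]
\item With the elliptical rate limiter, $G_\Lambda$ has a diverging solution unless $M_{ij}\Lambda_j^2=M_{ji}\Lambda_i^2$ for all $i,j$. If $M$ is not diagonal, it has one for almost every $\Lambda$.
\item Suppose also that $G$ satisfies Assumption \ref{a:2} and $M$ is SPD. With componentwise rate clipping, $G_\Lambda$ is globally asymptotically stable for every $\Lambda$. The same holds for the elliptical limiter if its $i$th semi-axis is multiplied by $(\min_j\Lambda_j)/\Lambda_i$.
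\end{enumerate}
\end{corollary}
\begin{proof}
The integral gain of $G_\Lambda$ has entries $M_{ij}\Lambda_j/\Lambda_i$, so Theorem \ref{t:1} gives (i). In the variables $\Lambda q,\Lambda e$, the linear part is again $G$. Each limiter in (ii) becomes a Lipschitz map that vanishes only at zero and is the gradient of a positive definite, radially unbounded function. Step 3 of Theorem \ref{t:1} uses no other property of $\sigma$.
\end{proof}

The corollary applies to the adaptive system of \cite{Gaudio}. In the notation of that paper, take $\Theta_p^*=0$, $z_{cmd}=0$ and $n_z=m$, with $A_p$ and $A-B_2K-LC$ Hurwitz. The nominal loop then has the form \eqref{e:G}, and its integral gain is nonsingular because the nominal linear closed loop is stable. Initialize both adaptive parameter matrices at their true values and set $e_\Delta(0)=e_{mx}(0)$. With these parameters the two errors solve the same linear equation. The augmented error stays zero, so the parameters stay exact and $u=\Lambda^{*-1}u_{bl}$. Every solution of the loop $G_\Lambda$ with $\Lambda=\Lambda^*$ is therefore also a motion of the adaptive system with its update laws running.

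There is no conflict with the theorem of \cite{Gaudio}, which is local. Each of its three simulations has one regulated output, so none has the coupled integrators needed here.

For a small example, take unit rate limits, $\dot x_p=\Lambda u_p$ and $u=-\Lambda^{-1}Mx_p$, with $\Lambda=\diag(1,\frac12)$ and
$$M=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad
\Lambda^{-1}M\Lambda=\begin{bmatrix}2&1/2\\2&2\end{bmatrix}.$$
Both matrices have eigenvalues $1$ and $3$. Without a magnitude limit, the undamaged loop is globally asymptotically stable with either limiter, and so is the damaged loop with componentwise clipping. With the elliptical limiter, the damaged loop has a diverging solution and a periodic solution for every $\tau>0$.

\section{Conclusion}\label{s:con}
For otherwise stable linear loops with a nonsingular integral gain and no anti-windup feedback, global stability under an elliptical rate limit alone requires that gain to be symmetric positive definite. The requirement is also sufficient under a positive real condition. For two inputs, under the same condition, a small asymmetry $\beta$ leaves a margin of order exactly $1/|\beta|$. Exact adaptation to a loss of effectiveness does not in general preserve the symmetry, but rescaling the ellipsoid does. With finite magnitude limits, the results give sustained oscillations when those limits are wide enough. A full stability criterion in that case remains open, as does the case of fewer integrators than inputs.

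\appendices
\section{Proof of Lemma \ref{l:compact}}\label{app:A}
\subsection{The Durations and Ratios Converge}
Since $|\dot q_k|\le1$, we may assume that $T_k\to T\in[0,\infty]$ and that the half-turns converge locally uniformly to $(e,q)$, up to the endpoint if $T$ is finite. By Helly's theorem we may also assume that the arguments of $e_k$ converge to a bounded monotone function $\theta$. The inequalities $|e_k(T_k)-e_k(0)|\ge|e_k(0)|$ and $|q_k(T_k)-q_k(0)|\ge|q_k(0)|$, with the normalization, exclude $T=0$. In the limit $q$ is Lipschitz, $\dot e=-Mq$, and $\dot q=\hat e=n(\theta)$ wherever $e\ne0$.

Suppose that $(e,q)$ vanishes somewhere or that $T=\infty$. Let $t_*$ be its first zero, or $\infty$ if there is none. Before $t_*$ the zeros of $e$ are simple, hence isolated. Therefore $\dot q=n(\theta)$ almost everywhere, and $n(\theta)$ has a limit $n_*$ as $t\uparrow t_*$. Two integrations give
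$$e(t)=-\tfrac12h^2\big(Mn_*+o(1)\big),$$
where $h=t_*-t$ if $t_*$ is finite and $h=t$ otherwise. As $\hat e\to n_*$, the vector $n_*$ is an eigenvector with a negative eigenvalue. This contradicts admissibility.

Hence $T<\infty$, the pair $(e,q)$ does not vanish on $[0,T]$, and $\rho_k^2=|e_k(T_k)|+|q_k(T_k)|^2$ has a positive finite limit. The convergence extends to the adjacent half-turns, and $e_k\to e$ in $C^1$.

\subsection{The Limit Avoids $e=0$}
Suppose $e(t_0)=0$. Every zero of $e$ is simple, so near it some component of $e_k$ has derivative bounded away from zero. When $\delta_k>0$, it follows that $\int\lambda_k=O(1+|\log\delta_k|)$ on compact intervals. Thus $g_k\to1$ locally uniformly. The functions $w_k=g_ke_k$ and $p_k=-M_kq_k$ satisfy
$$\dot w_k=g_kp_k,\qquad \dot p_k=-(\lambda_k/g_k)M_kw_k.$$
Let $t_k\to t_0$ minimize $|w_k|$ near $t_0$, and put $\epsilon_k=|w_k(t_k)|$. Then $0<\epsilon_k\to0$ and $w_k(t_k)\perp p_k(t_k)$. Choose orthonormal coordinates $w_k=(X,Y)$, $p_k=(p_X,p_Y)$ in which $w_k(t_k)=(0,\epsilon_k)$ and $p_k(t_k)$ points along the positive $X$-axis. We may assume that these frames converge.

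By Lemma \ref{l:area} and $\det M_k>0$, the vector $p_k$ rotates strictly monotonically through $\pi$ on each half-turn. So $Y$ is monotone on $[t_k^-,t_k]$ and on $[t_k,t_k^+]$. Its values at $t_k^\pm$ are bounded multiples of $\epsilon_k$. Hence $|Y|\le K\epsilon_k$ on both intervals.

On a fixed neighborhood of $t_0$ we have $c\le p_X\le K$. There $Y$ is a function of $X$ with monotone derivative $p_Y/p_X$. A convex or concave function bounded by $K\epsilon_k$ on a fixed interval has slope $O(\epsilon_k)$ on a smaller one. Thus there is $h>0$, independent of $k$, such that
\begin{equation}\label{e:flat}
|p_Y|\le K\epsilon_k,\quad Y\ge\epsilon_k/2\qquad\text{for }|t-t_k|\le h.
\end{equation}

Let $(\gamma_k,\mu_k)$ be the second row of $M_k$ in these coordinates, so that
$$\dot p_Y=-(\lambda_k/g_k)(\gamma_kX+\mu_kY).$$
Near $t_0$ the limit $e$ moves on the limiting $X$-axis. Since $\ddot e=-M\hat e$ away from $t_0$, this axis is invariant under $M$. The limiting matrix is therefore triangular, and $\mu_k$ tends to a real eigenvalue of $M$, which is positive.

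On one of the intervals $[t_k-h,t_k]$ and $[t_k,t_k+h]$, we have $\gamma_kX\ge0$. Call it $I_k$. Integration over $I_k$ and \eqref{e:flat} give
$$K\epsilon_k\ge\tfrac12\mu_k\epsilon_k\int_{I_k}\lambda_k/g_k.$$
However, $\lambda_k\ge(\tau\delta_k^2+|e_k(t_k)|+K|t-t_k|)^{-1}$, so the integral tends to infinity. This is a contradiction.

Thus $e$ has no zero, and its argument increases continuously by $\pi$. Lemma \ref{l:closed} completes the proof. \hfill$\square$

\section{Proof of Lemma \ref{l:nondeg}}\label{app:B}
\subsection{The Variational Equation}
The energy $\mathcal E=|e|+\frac12q^TM_*q$ is conserved, and a half-turn multiplies it by $\rho^2$. Hence $\rho=1$. Rotate the axes so that $M_*=\diag(m_1,m_2)$ with $m_1\le m_2$. The components $e_1,e_2$ of $e$ are independent and antiperiodic. They satisfy $-\ddot e_i=m_i\lambda e_i$ and have one zero each in $[0,T)$. By Proposition \ref{p:hill}, $m_i=\mu_i$, and $e_1,e_2$ span the corresponding eigenspaces.

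For either boundary condition, the solutions of \eqref{e:var} form the kernel of the quadratic form
$$\mathcal Q(Y)=\sum_{i=1}^2\int_0^T\Big(\frac{\dot Y_i^2}{m_i}-\lambda Y_i^2\Big)+\int_0^T\lambda(\hat e^TY)^2.$$

On periodic functions, $\mathcal Q$ is positive definite on the subspace $\int_0^T\lambda Y=0$, because $m_i<\nu_1$. This subspace has codimension two. On nonzero constants, $\mathcal Q=-\int_0^T\lambda(\hat e\times Y)^2<0$. A nonzero kernel element and the constants would span a three-dimensional space on which $\mathcal Q\le0$. This is impossible.

On antiperiodic functions with $\int_0^T\lambda e_1Y_2=0$, all three integrals in $\mathcal Q$ are nonnegative. If they vanish, each $Y_i$ is a combination of $e_1,e_2$, and $e^TY\equiv0$. Since $e$ takes every direction, $Y=\kappa Je$ for a constant $\kappa$. Then $Y_2=\kappa e_1$, so $\kappa=0$. Thus $\mathcal Q$ is positive definite on a hyperplane, and its kernel has dimension at most one. The kernel contains $\dot e$, which proves (i).

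\subsection{The Multipliers}
For a half-turn with $\delta=0$ and any admissible gain, let $\Phi$ be the derivative of the time-$T$ flow and put
$$\Psi=-\diag(\rho^{-2}I,\rho^{-1}I)\,\Phi.$$
The flow preserves volume, so $\det\Psi=\rho^{-6}$. Time shift and scaling give vectors $z_1=(\dot e,\dot q)(0)$ and $z_2=(2e,q)(0)$ with
$$\Psi z_1=\rho^{-1}z_1,\qquad \Psi z_2=z_2-T\rho^{-1}z_1.$$
On the quotient by their span, $\Psi$ induces the linearized period map of \eqref{e:shape}. Its two eigenvalues, which we call the shape multipliers, have product $\rho^{-5}$.

For an SPD gain, neither shape multiplier is $\pm1$. The value $-1$ would give a periodic solution of \eqref{e:var}. The value $1$ would give a vector $z$ outside the span of $z_1,z_2$ with $\Psi z=z+\kappa_1z_1+\kappa_2z_2$. The differential of $\mathcal E$ is invariant under $\Psi$, vanishes on $z_1$, and equals $2\mathcal E$ on $z_2$. So $\kappa_2=0$, and $z+(\kappa_1/T)z_2$ is fixed by $\Psi$. This gives a second antiperiodic solution, contrary to (i).

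On the segment from $I$ to $M_*$, consider the gains that have a half-turn with nonreal shape multipliers. This set contains $I$, where the solution $x=0$, $y=1$ has multipliers $\exp(\pm j\sqrt3\,\pi)$. It is open by the implicit function theorem. It is closed by Lemma \ref{l:compact}, since the multipliers stay on the unit circle and cannot reach $\pm1$. Hence it contains $M_*$.

By the implicit function theorem, every $M$ near $M_*$ also has a half-turn with nonreal shape multipliers. Both have modulus $\rho^{-5/2}$. If $M\ne M^T$, then $\rho\ne1$. Time reversal inverts $\rho$ and the multipliers, so we may take $\rho>1$. The Floquet multipliers of the resulting orbit of \eqref{e:f}, over the period $2\log\rho$, are the eigenvalues of $\Psi^2$. They are $1$, $\rho^{-2}$, and two numbers of modulus $\rho^{-5}$. This proves (ii). \hfill$\square$

\end{document}
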